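# Optimization Rewriting with Weighted Comparator Networks: Size–Nogood Trade-offs for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization rewriting replaces the objective function of an answer set program by an equivalent one over auxiliary atoms. Bomanson and Janhunen showed that rewriting with weighted comparator networks preserves answer sets and their costs, and that it saves exponentially many nogoods on a family of programs with unit weights. We extend this result to all programs and all positive integer weights, using networks whose inputs may be repeated. As in their analysis, we count the nogoods that express a bound on the objective. If the ratio $\rho$ between the largest and the smallest of the $n$ weights is polynomial, a polynomial-size network expresses every bound with a number of nogoods linear in the bit length of the weights. For weights of polynomial bit length, the optimal worst-case number of nogoods at network size $s$ is $n^{\Theta(\log\rho/\log s)}$, provided that $s$ exceeds a fixed polynomial and $3\log s\le\log\rho\le n^{1-\varepsilon}$. Without a restriction on $\rho$, size and nogoods can both be kept to $2^{O(\sqrt n\log n)}$, and one of them must sometimes be $2^{\Omega(\sqrt n)}$. The lower bounds hold for all cost-preserving rewritings that put positive weights on monotone functions of the original atoms.

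**Keywords:** answer set programming, comparator network, optimization rewriting, nogood, slice function

## 1 Introduction

In answer set programming (ASP), an optimization problem consists of a logic program and a linear objective function over its atoms. A branch-and-bound solver proves a cost $K$ optimal by refuting the program under the requirement that the cost be below $K$. This requirement is enforced by a propagator, which explains each violation with a nogood: a set of true atoms of total weight at least $K$. Very simple programs can require exponentially many such nogoods.

Bomanson and Janhunen (2020) attack this problem by attaching a comparator network to the objective and moving the weights onto its wires. Their main theorem (Theorem 3) gives a cost-preserving bijection between the answer sets before and after rewriting. They also prove a gain for *binomial programs*, which select at least $k$ of $n$ atoms and minimize the number selected. There, a sorting network lowers the number of nogoods from $\binom nk$ to at most $n-k+1$ (Propositions 2 and 3). They leave the analysis of heterogeneous weights open, as well as the recovery of the propagation that rewriting loses.

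In this paper, we strengthen the bijection theorem with a nogood bound that holds for every program, every weight vector and every $K$. We keep negation-free networks, non-negative wire weights and exact costs, but let an atom feed several wires. Suppose that the $n$ weights are positive integers below $2^L$, and let $\rho=w_{\max}/w_{\min}$ be their *spread*. The results are as follows.

* For every integer $B\ge2$, a network of size $B\,(nL)^{O(1)}$ expresses each bound with at most $2L(2n+1)^{\lfloor\log_B\rho\rfloor}$ nogoods. If rational wire weights are allowed, $\rho$ can be replaced by $(8\sqrt n)^n$ at the price of a polynomial factor (Theorem 1).
* A lower bound holds for all rewritings into positively weighted monotone functions, however these are computed (Theorem 2). It matches the first upper bound up to a constant in the exponent over a wide range of parameters, and up to a factor $1+o(1)$ in the exponent over a narrower one (Corollary 1).
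* The original weight propagation scheme needs $2^n/(2n^2+1)$ nogoods already for the weights $n+1,\dots,2n$, whichever network it uses. So does every network rewriting on which standard propagation maintains generalized arc consistency (Proposition 2). Our rewriting needs $O(\log n)$.

Like the earlier analysis, ours counts only the nogoods that stem from the objective, so the upper bounds are not bounds on total solving time. Unlike the bound $n-k+1$, they require the propagator to choose its explanations suitably. For the bound in terms of $\rho$, it suffices to scan the objective in a fixed order.

Section 2 fixes the model, and Section 3 constructs the networks. Section 4 proves the main theorem and the lower bounds. Related work is discussed in Section 5, and Section 6 concludes.

## 2 Preliminaries

Throughout, $e=w_1x_1+\dots+w_nx_n$ is an objective with $n\ge2$ distinct atoms and positive integer weights below $2^L$. We identify a truth assignment to these atoms with an *input* $x\in\{0,1\}^n$, and write $|x|$ for its number of ones. The expression $[C]$ is 1 if the condition $C$ holds and 0 otherwise. Logarithms are binary unless a base is shown.

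### 2.1 Comparator Networks and Rewritings

A *comparator* replaces the Boolean values on two wires by their conjunction and their disjunction. A *comparator network* $N$ is a sequence of layers, each made of comparators on disjoint pairs of wires. Every wire is fed by some $x_i$ or by a constant. The *size* of $N$ is its number of wire values, that is, the number of wires times one plus the number of layers. Any $k$ wires can be sorted with $O(\log^2k)$ layers (Batcher 1968). Sorting bits whose sum is $D$ produces the values $[D\ge1],[D\ge2],\dots$

The program $\mathrm{ASP}(N)$ has a fresh atom for every wire value. A comparator with inputs $a,b$ and outputs $c,d$ contributes the rules $c\leftarrow a,b$ and $d\leftarrow a$ and $d\leftarrow b$. Untouched values and the atoms $x_i$ are copied by one-atom rules. The constant 1 is a fact, and the constant 0 has no rule.

**Definition 1.** A *monotone rewriting* of $e$ is an ordered sum $e'=u_1g_1+\dots+u_Mg_M$, with weights $u_k>0$ and monotone functions $g_k:\{0,1\}^n\to\{0,1\}$, such that $e'(x)=w\cdot x$ for all $x$. We call the $g_k$ its *weighted atoms*. The *state* of $x$ is the set of weighted atoms true at $x$. If the weighted atoms are wire values of a network $N$, then $(N,e')$ is a *network rewriting*, and its size is that of $N$.

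Monotonicity has an operational meaning. Take any cost-preserving rewriting, possibly with negation, whose auxiliary atoms are functions of $x$ and whose literals have positive weights. Suppose that for each $x$, unit propagation from the true atoms of $x$ alone derives literals of total weight $w\cdot x$, so that the solver sees a cost as soon as it is incurred. The derived weighted literals are then exactly those true at $x$. They persist when more atoms are made true, so the rewriting is monotone. Network rewritings always have this propagation property.

### 2.2 Bounds and Nogoods

**Definition 2.** A *$K$-cover* is a set of weighted atoms of total weight at least $K$, read as the nogood that forbids them all to be true. It *rejects* $x$ if it is contained in the state of $x$. A set of $K$-covers is *complete* if it rejects every $x$ with $w\cdot x\ge K$. We write $\nu(K)$ for the least size of a complete set, and $\nu=\max_K\nu(K)$.

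For $w\cdot x\ge K$, the *prefix $K$-cover* of $x$ is obtained by collecting the true weighted atoms in their listed order until the weight reaches $K$. It is empty if $K\le0$. The prefix $K$-covers form a complete set.

Bomanson and Janhunen (2020) measure solving effort by the length of a *propagator call history*. This is a sequence of assignments on which the propagator reports a conflict, each of which respects the program and all nogoods returned earlier. The history is complete if the program has no answer set that respects the returned nogoods.

Let $P_{w,K}$ be the *weighted binomial program*, which chooses $x$ freely subject to $w\cdot x\ge K$. Below, a program to be rewritten never mentions wire atoms.

**Lemma 1.** *Let $(N,e')$ be a network rewriting of $e$, and let $P$ be a program.*

1. *There is a bijection $F:\mathrm{AS}(P)\to\mathrm{AS}(P\cup\mathrm{ASP}(N))$ between the answer sets such that $e'(F(I))=e(I)$ for all $I$.*
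2. *A complete set $\Gamma$ of $K$-covers eliminates exactly the answer sets of cost at least $K$. Every history of a propagator that returns members of $\Gamma$ has length at most $|\Gamma|$.*
3. *For $P_{w,K}\cup\mathrm{ASP}(N)$, every complete history of a propagator that returns $K$-covers has length at least $\nu(K)$.*

*Moreover, in any monotone rewriting, $\nu(K)$ is at least the number of distinct states of inputs with $w\cdot x=K$.*

*Proof.* Item 1 follows as in Theorem 3 of Bomanson and Janhunen (2020). The program $\mathrm{ASP}(N)$ is acyclic and negation-free, and it defines only fresh atoms. By the splitting set theorem (Lifschitz and Turner 1994), the answer sets of the union are the answer sets of $P$, each extended by its wire values. Costs agree by Definition 1.

For Item 2, no $K$-cover rejects an input of cost below $K$, and no nogood is returned twice in a history. For Item 3, the returned covers must form a complete set. Finally, if $w\cdot x=K$, then the only $K$-cover that rejects $x$ is its state. ∎

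## 3 Distributing Heterogeneous Weights Over Comparator Networks

A natural first attempt is to write the weights in base $B$ and to sort each digit position separately. This can fail even for nearly equal weights.

**Example 1.** Take $k$ atoms of weight $2^k$, and two atoms of weight $2^k+2^b$ for each $0\le b<k$. Let $B=2^c$ with $c\ge2$. At each digit boundary $b=c,2c,\dots$ below $k$, select either both atoms of weight $2^k+2^{b-1}$, or one atom of weight $2^k+2^b$ and one of weight $2^k$. All selections have the same cost, but their vectors of digit sums differ. Hence digit-wise sorting has $\nu\ge2^{\lfloor(k-1)/c\rfloor}$, although $\rho<2$. ∎

We first remove this dependence on the bit length. We then show how to limit the effective spread, and finally trade size for nogoods.

### 3.1 Weights of Small Spread

The low-order bits of the cost are not monotone functions of $x$. They become monotone once the high-order part of the cost is added to them, provided that every atom raises that part.

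**Lemma 2.** *Let $f\ne0$ be a vector of $n$ non-negative integers below $2^\ell$ whose nonzero entries have spread at most $\sigma$. Then $f\cdot x$ has a network rewriting with integer weights and size $\sigma(n\ell)^{O(1)}$ with the following property. For every real $K$, the range $[K,\infty)$ splits into at most $\ell$ intervals such that the prefix $K$-cover of $x$ depends only on the interval containing $f\cdot x$.*

*Proof.* By dropping unused atoms, we may assume that all entries are positive. Let $c\ge0$ be the largest integer with $n2^c\le f_{\min}$, or $c=0$ if there is none. Put $\Delta=2^c$. Then $c<\ell$ and $\sum_i f_i/\Delta\le2n^2\sigma$. Define
$$D(x)=\lfloor f\cdot x/\Delta\rfloor,\qquad D_b(x)=D(x)+\mathrm{bit}_b(f\cdot x)\quad(0\le b<c).$$

*Weighted atoms.* List the atoms in groups $q=0,1,\dots,D(1,\dots,1)$. Group $q$ consists of
$$[D_{c-1}>q],\ \dots,\ [D_0>q],\ [D>q],$$
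with weights $2^{c-1},\dots,2^0,1$, which sum to $\Delta$. Suppose $f\cdot x=q\Delta+r$ with $0\le r<\Delta$. The groups before $q$ are then entirely true, and those after $q$ are entirely false. In group $q$, the first $c$ atoms spell $r$ in binary and the last atom is false. The total weight is therefore $f\cdot x$.

*Prefix covers.* The case $K\le0$ is trivial. Otherwise write $\lceil K\rceil=q\Delta+k$ with $1\le k\le\Delta$, and let $f\cdot x\ge K$. The prefix cover contains all groups before $q$ and ends in group $q$. If $k=\Delta$, it contains all of group $q$.

If $k<\Delta$, the first $c$ atoms of group $q$ spell $r=\min\{f\cdot x-q\Delta,\ \Delta-1\}\ge k$. Either $r=k$, or there is a highest position $b$ at which $r$ and $k$ differ. In the latter case, the bits of $r$ down to position $b$ are determined by $k$ and $b$, and they already weigh more than $k$. Thus $b$ determines the cover. Since $b$ is non-decreasing in $r$, at most $c+1\le\ell$ intervals arise.

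*The network.* If $c=0$, sort $f_i$ copies of each $x_i$. Otherwise put $\alpha_i=\lfloor f_i/\Delta\rfloor\ge n$ and $y(x)=\sum_i(f_i\bmod\Delta)x_i<n\Delta$. Each of the functions $D$ and $D_b$ has the form $\alpha\cdot x+h(x)$, where $h$ is $\lfloor y/\Delta\rfloor$ or $\lfloor y/\Delta\rfloor+\mathrm{bit}_b(y)$. In both cases $0\le h\le n$. With $h_u=[h\ge u]$, we obtain
$$\alpha\cdot x+h(x)=\sum_{i=1}^n(\alpha_i-n)x_i+\sum_{u=1}^n\sum_{k=0}^n\big[\,|x|+h_u(x)>k\,\big].\tag{1}$$

The brackets in (1) are slice functions, and we compute them by the method of Berkowitz (1982). Iterated addition has fan-in-two circuits of logarithmic depth (see Wegener 1987). Hence $h_u$ has a formula of size $(n\ell)^{O(1)}$ with negations only at the leaves. Replace each leaf $\neg x_i$ by $[\,|x|-x_i\ge k\,]$, and call the result $h_{u,k}$. It agrees with $h_u$ whenever $|x|=k$, so
$$\big[\,|x|+h_u(x)>k\,\big]=[\,|x|\ge k+1\,]\vee\big([\,|x|\ge k\,]\wedge h_{u,k}(x)\big).$$

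Give every leaf of the right-hand formula its own wires, using a separate sorting network for each threshold leaf. Each binary conjunction or disjunction is then one comparator, of whose outputs one is ignored. This computes a bracket with $(n\ell)^{O(1)}$ wires and layers.

Finally, sort the $n(n+1)$ brackets together with $\alpha_i-n$ copies of each $x_i$. By (1), the outputs are the required thresholds of $D$ or $D_b$. Any threshold beyond the width of a sorter is supplied by a constant-0 wire. The $c+1$ networks together have $\sigma(n\ell)^{O(1)}$ wires and $(n\ell)^{O(1)}$ layers. ∎

### 3.2 Limiting the Effective Spread

It is classical that weights of magnitude $n^{O(n)}$ suffice to order the inputs as $w$ does (cf. Muroga 1971). To preserve the costs themselves, we write $w$ as a positive combination of vectors that respect this order and share their leading digits.

**Definition 3.** A *tower* for $w$ consists of non-negative rational vectors $v_1,\dots,v_p$, where $p\le n$, and positive rationals $\lambda_r$ and $m_r\ge m_1$, such that

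* (T1) $w=\sum_r\lambda_rv_r$;
* (T2) $w\cdot x\ge w\cdot y$ implies $v_r\cdot x\ge v_r\cdot y$, for all inputs $x,y$ and all $r$;
* (T3) the nonzero entries of $v_r$ are at least $m_r$, and $\|v_r-v_1\|_1\le m_r/2$.

Its *height* is $\|v_1\|_\infty/m_1$.

The *trivial tower* has $p=1$, $v_1=w$, $\lambda_1=1$ and $m_1=w_{\min}$. Its height is $\rho$.

**Lemma 3.** *Every $w$ has a tower of height at most $(8\sqrt n)^n$ whose numbers have $(nL)^{O(1)}$ bits.*

*Proof.* Let $Z=\{-1,0,1\}^n$ and $V_0=\{0\}$. For $k=1,\dots,n$, choose $z_k\in Z\setminus V_{k-1}$ minimizing $a_k=|w\cdot z_k|$, and let $V_k$ be the span of $z_1,\dots,z_k$. Let $\pi_k$ be the orthogonal projection of $w$ onto $V_k$, and put $b_k=\|\pi_k\|_1$.

Let $z_k^*$ be the component of $z_k$ orthogonal to $V_{k-1}$, and put $\theta_k=\sqrt n/\|z_k^*\|_2\ge1$. The product of the lengths $\|z_k^*\|_2$ is the absolute value of a nonzero integer determinant, so $\prod_k\theta_k\le n^{n/2}$. We have $\|\pi_k-\pi_{k-1}\|_2=|w\cdot z_k^*|/\|z_k^*\|_2$ and $w\cdot z_k^*=w\cdot z_k-\pi_{k-1}\cdot z_k$. Therefore
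$$b_k\le b_{k-1}+\theta_k(a_k+b_{k-1})\le\theta_k(a_k+2b_{k-1}).\tag{2}$$

Call $k$ a *break* if $a_k>6b_{k-1}$. Let $k_1<\dots<k_p$ be the breaks, and put $k_{p+1}=n+1$. The first break is the first $k$ with $a_k>0$. For $0\le r\le p$, write $U_r$, $\bar\pi_r$ and $\beta_r$ for $V_k$, $\pi_k$ and $b_k$ at $k=k_{r+1}-1$. For $r\ge1$, put $\alpha_r=a_{k_r}=|\bar\pi_r\cdot z_{k_r}|$. Then $\bar\pi_0=0$, $\bar\pi_p=w$, and $6\beta_{r-1}<\alpha_r\le\beta_r$.

By (2), we have $6b_k\le8\theta_ka_k$ at a break and $b_k\le8\theta_kb_{k-1}$ elsewhere. Hence
$$\prod_{r=1}^p\frac{6\beta_r}{\alpha_r}\le\prod_{k=1}^n8\theta_k\le(8\sqrt n)^n.\tag{3}$$

We now shrink the gap at every break. Put $\mu_1=1$ and $A_1=\alpha_1$. Define $A_{r+1}=6\mu_r\beta_r$ for $r\le p$, and $\mu_{r+1}=A_{r+1}/\alpha_{r+1}$ for $r<p$. Then $\mu_{r+1}<\mu_r$ and $A_{r+1}/A_r=6\beta_r/\alpha_r\ge6$. With $q_j=\bar\pi_j-\bar\pi_{j-1}$, set
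$$v_r=\sum_{j\ge r}\mu_jq_j,\qquad m_r=\frac{A_r}2,\qquad\lambda_1=1,\qquad\lambda_r=\frac1{\mu_r}-\frac1{\mu_{r-1}}\quad(r>1).$$
Property (T1) follows by telescoping. Since $\|q_j\|_1\le7\beta_j/6$, we also have
$$\sum_{j<r}\mu_j\|q_j\|_1\le\frac7{36}\sum_{j<r}A_{j+1}\le\frac{A_r}4\qquad(r\le p+1).\tag{4}$$
This gives $\|v_r-v_1\|_1\le m_r/2$. It also gives $\|v_1\|_\infty\le A_{p+1}/4$, so (3) bounds the height as claimed.

Let $z\in Z$. If $z\in U_0$, then $w\cdot z$ and all $v_r\cdot z$ vanish. Otherwise $z\in U_j\setminus U_{j-1}$ for some $j\ge1$, and $|w\cdot z|\ge\alpha_j$ by the choice of $z_{k_j}$. Moreover, $q_i\cdot z=0$ for $i>j$, and $q_j\cdot z=w\cdot z-\bar\pi_{j-1}\cdot z$. Thus $v_r\cdot z=0$ for $r>j$. For $r\le j$, inequality (4) yields
$$|v_r\cdot z-\mu_j\,w\cdot z|\le\mu_j\beta_{j-1}+\frac{A_j}4\le\frac{A_j}2\le\frac{\mu_j|w\cdot z|}2.$$
Taking $z=x-y$ proves (T2). Taking a unit vector for $z$ shows that each entry of $v_r$ is zero or at least $A_j/2\ge m_r$. ∎

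### 3.3 Trading Size for Nogoods

We sort the leading digits once for the whole tower and apply Lemma 2 to what remains of each vector.

**Proposition 1.** *Let $w$ have a tower of height $\eta$ whose numbers have $(nL)^{O(1)}$ bits. Let $B\ge2$ be an integer and $t=\lfloor\log_B\eta\rfloor$. Then $e$ has a network rewriting of size $B(nL)^{O(1)}$, with rational weights of $(nL)^{O(1)}$ bits, such that $\nu\le(nL)^{O(1)}(2n+1)^t$. For the trivial tower, the weights are integers and every $K$ has at most $2L(2n+1)^t$ distinct prefix covers.*

*Proof.* *Digits.* Put $\delta_j=B^jm_1$. For $j\ge1$, define the vector $h_j$ by
$$h_{j,i}=\delta_j\max\{0,\lfloor v_{1,i}/\delta_j\rfloor-1\}.$$
Every entry of $v_1-h_j$ lies in $[0,2\delta_j)$, and it is at least $\delta_j$ where $h_{j,i}>0$. It follows that $h_j\ge h_{j+1}$, and that $d_j=(h_j-h_{j+1})/\delta_j$ has integer entries in $[0,2B)$. Also, $h_j=0$ for $j>t$.

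For $1\le j\le t$, sort $d_{j,i}$ copies of each $x_i$. We call the list $[d_j\cdot x\ge1],[d_j\cdot x\ge2],\dots$, with weight $\delta_j$ on each atom, *digit $j$*. The true atoms of digits $t,\dots,j$ have total weight $h_j\cdot x$.

*Remainders.* Let $j(r)$ be the least $j\ge1$ with $\delta_j>m_r$, so that $\delta_{j(r)}\le Bm_r$. Put $f_r=v_r-h_{j(r)}$. By (T3), its entries are below $2\delta_{j(r)}+m_r/2\le3Bm_r$. Where $h_{j(r)}$ vanishes, they are zero or at least $m_r$. Elsewhere they are at least $\delta_{j(r)}-m_r/2\ge m_r/2$. So $f_r$ is non-negative, and its nonzero entries have spread at most $6B$.

Clear denominators, apply Lemma 2 to each nonzero $f_r$, and scale the weights back. Let $\ell=(nL)^{O(1)}$ bound the bit lengths in these applications. For the trivial tower, no scaling is needed and we take $\ell=L$.

Let $e_r$ consist of digits $t,\dots,j(r)$ in this order, followed by the rewriting of $f_r\cdot x$. Then $e_r(x)=v_r\cdot x$. Put $e'=\sum_r\lambda_re_r$, adding the weights of shared atoms, and place all networks side by side. By (T1), this is a rewriting of $e$. It has $B(nL)^{O(1)}$ wires and $(nL)^{O(1)}$ layers.

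*Covers.* Fix $K$. We may assume that some input has cost at least $K$. Let $x^*$ be a cheapest such input, and put $K_r=v_r\cdot x^*$. For the trivial tower, put $K_1=K$ instead. In both cases
$$\sum_r\lambda_rK_r\ge K,\qquad K_r\le K_1+m_r/2,$$
and $w\cdot x\ge K$ implies $v_r\cdot x\ge K_r$ for all $r$.

For $w\cdot x\ge K$, let $S_r(x)$ be the prefix $K_r$-cover of $x$ in $e_r$, and let $S(x)=\bigcup_rS_r(x)$. This is a $K$-cover of $e'$ that rejects $x$. For the trivial tower, it is the prefix $K$-cover. It remains to count the sets $S(x)$.

Let $J$ be the largest $j\in\{1,\dots,t\}$ with $h_j\cdot x\ge K_1+\delta_j/2$, or $J=0$ if there is none. For $J<j\le t$, we have
$$K_1-2n\delta_j\le v_1\cdot x-2n\delta_j<h_j\cdot x<K_1+\delta_j/2.$$
As $h_j\cdot x$ is a multiple of $\delta_j$, it has at most $2n+1$ possible values. Fix $J$ and all values $h_j\cdot x$ with $j>J$. This fixes the atoms of all digits above $J$.

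If $j(r)\le J$, then $K_r\le K_1+\delta_J/2\le h_J\cdot x$, so $S_r(x)$ ends no later than digit $J$. The true atoms of that digit form an initial segment of its list. Hence $S_r(x)$ is fixed.

If $j(r)>J$, all digits of $e_r$ are fixed. Then $S_r(x)$ is determined by the prefix cover of the remainder for the fixed bound $K_r-h_{j(r)}\cdot x$. By Lemma 2, this cover depends only on which of at most $\ell$ intervals contains $f_r\cdot x=v_r\cdot x-h_{j(r)}\cdot x$. By (T2), that quantity is a non-decreasing function of $w\cdot x$ on the inputs under consideration.

Thus, as $w\cdot x$ increases, each $S_r(x)$ changes at most $\ell-1$ times, and $S(x)$ takes at most $p\ell$ values. The total is at most
$$p\ell\sum_{J=0}^t(2n+1)^{t-J}\le2p\ell(2n+1)^t.\qquad∎$$

## 4 Application to Answer Set Optimization

We now state the main theorem, show how close it is to optimal, and compare it with the original scheme.

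### 4.1 Optimization Rewriting for Arbitrary Weights

**Theorem 1.** *Let $e$ have $n$ positive integer weights below $2^L$ with spread $\rho$, and let $B\ge2$ be an integer. For each of the two choices*

* *(a) $R=2L(2n+1)^{\lfloor\log_B\rho\rfloor}$,*
* *(b) $R=(nL)^{O(1)}(2n+1)^{n\log_B(8\sqrt n)}$,*

*there are a network rewriting $(N,e')$ of size $B(nL)^{O(1)}$ and, for every $K$, a set $\Gamma_K$ of at most $R$ many $K$-covers, such that the following holds for every program $P$.*

1. *There is a bijection $F:\mathrm{AS}(P)\to\mathrm{AS}(P\cup\mathrm{ASP}(N))$ with $e'(F(I))=e(I)$ for all $I$.*
2. *The nogoods in $\Gamma_K$ eliminate exactly the answer sets of cost at least $K$.*
3. *Every call history of a propagator for $\Gamma_K$ has length at most $R$.*

*In case (a), the weights of $e'$ are integers and $\Gamma_K$ is the set of prefix $K$-covers. In case (b), the weights are rationals of $(nL)^{O(1)}$ bits.*

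*Proof.* Apply Proposition 1 to the trivial tower for (a), and to the tower of Lemma 3 for (b). Then apply Lemma 1. ∎

In particular, $B=\lfloor\rho\rfloor+1$ gives size $\rho(nL)^{O(1)}$ and at most $2L$ nogoods per bound. The construction in (a) is explicit. For (b), we claim existence only, since Lemma 3 minimizes over exponentially many vectors.

### 4.2 Limits of Monotone Rewriting

The lower bound rests on a simple observation. A light atom can turn on only light weighted atoms, whereas a very heavy atom must be accounted for mostly by heavy ones. Somewhere in between, exchanging two atoms for one of twice the weight must change the state. The next lemma quantifies this. We write $\mathbf e_b$ for the $b$th unit vector.

**Lemma 4.** *Let $m\ge2$ be even and $\ell\ge1$. For $y\in Q=\{0,\dots,3m\}^{\{0,\dots,\ell\}}$, put $\mathrm{val}(y)=\sum_b2^by_b$. Let $\varphi:Q\to[0,2^\ell]$ satisfy*
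$$0\le\varphi(y+\mathbf e_b)-\varphi(y)\le2^b\qquad\text{and}\qquad\varphi(y+\mathbf e_0)-\varphi(y)=1$$
*whenever the arguments lie in $Q$. Let $c(V)$ be the number of values of $\varphi$ on $\{y:\mathrm{val}(y)=V\}$. Then the average of $c(V)$ over $V\in\mathrm{val}(Q)$ is at least $1+m/24$.*

*Proof.* For $0\le j\le\ell$, let $Y^j$ be a random point with independent coordinates. Coordinate $b$ is uniform on $\{0,\dots,2m-1\}$ if $j\le b<\ell$, and uniform on $\{0,\dots,m-1\}$ otherwise. Put
$$A_j=\frac{\mathbb E[\varphi(Y^j+m\mathbf e_j)-\varphi(Y^j)]}{m2^j}.$$
Then $A_0=1$ and $A_\ell\le1/m\le1/2$. For $j<\ell$, the point $Y^j$ is distributed as $Y^{j+1}+\kappa m\mathbf e_j$, where $\kappa$ is an independent fair bit. Averaging over $\kappa$ gives
$$A_j-A_{j+1}=\frac{\mathbb E[\varphi(Y^{j+1}+2m\mathbf e_j)-\varphi(Y^{j+1}+m\mathbf e_{j+1})]}{m2^{j+1}}.\tag{5}$$

The $c(V)$ values of $\varphi$ at $V$, in increasing order, are separated by $c(V)-1$ gaps. Let $G_j(V)$ be the total length of those gaps that have length at most $2^{j+1}$. Summing a geometric series for each gap shows that
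$$\sum_jG_j(V)/2^{j+1}\le2(c(V)-1).\tag{6}$$

The two points in (5) have the same value $V=\mathrm{val}(Y^{j+1})+m2^{j+1}$. They are joined within $Q$ by $m$ steps, each leading from some $y+2\mathbf e_j$ to $y+\mathbf e_{j+1}$. At both ends of a step, $\varphi$ lies in $[\varphi(y),\varphi(y)+2^{j+1}]$. So no step crosses a gap longer than $2^{j+1}$, and the difference inside the expectation in (5) is at most $G_j(V)$.

Now condition on $\lfloor Y^{j+1}_b/2\rfloor$ for all $b<\ell$. Since $m$ is even, the parities of these coordinates remain independent and uniform. Together with coordinate $\ell$, they make $V$ uniform on $m2^\ell$ values. Thus each value of $V$ has probability at most $1/(m2^\ell)$. Summing (5) over $j$ and using (6), we get
$$\frac12\le A_0-A_\ell\le\frac2{m^22^\ell}\sum_V(c(V)-1).$$
The claim follows because $|\mathrm{val}(Q)|\le6m2^\ell$. ∎

**Theorem 2.** *Let $m\ge2$ be even, and let $e$ have $3m$ atoms of each weight $1,2,4,\dots,2^{L-1}$. For every monotone rewriting of $e$ with $M$ weighted atoms, there is an attained cost $K$ with*
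$$\nu(K)\ge(1+m/24)^{\lfloor L/(\lceil\log M\rceil+1)\rfloor}.$$

*Proof.* Since $e$ takes more than two values, $M\ge2$. Put $\ell=\lceil\log M\rceil$ and $t=\lfloor L/(\ell+1)\rfloor$. Consider the inputs in which, for each $b$, exactly the first $y_b$ atoms of weight $2^b$ are true. For $1\le k\le t$, let *block $k$* consist of the positions $b_k,\dots,b_k+\ell$, where $b_k=(k-1)(\ell+1)$. Set $y_b=0$ outside the blocks, and identify the settings of a block with $Q$.

Let $E_k$ be the total weight of those true weighted atoms whose weight exceeds $2^{b_k}$. It is a function of the state. Raising $y_b$ by one adds $2^b$ to the cost and turns off no weighted atom. Hence both $E_k$ and $e-E_k$ increase by amounts in $[0,2^b]$. If $b\le b_k$, then $E_k$ does not change at all. In particular, $E_k$ does not depend on the blocks below $k$.

Fix the blocks above $k$ arbitrarily, and set those below $k$ to zero. As a function of block $k$, the quantity $\varphi=(e-E_k)/2^{b_k}$ takes values in $[0,M]$ and satisfies the hypotheses of Lemma 4. Among settings of block $k$ with the same value, distinct values of $\varphi$ correspond to distinct values of $E_k$.

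Draw $V_1,\dots,V_t$ independently and uniformly from $\mathrm{val}(Q)$. We claim that, for any fixed setting of the blocks above $k$, the settings of blocks $1,\dots,k$ with values $V_1,\dots,V_k$ yield at least $(1+m/24)^k$ distinct tuples $(E_1,\dots,E_k)$ in expectation.

The claim is trivial for $k=0$. For $k>0$, choose $c(V_k)$ settings of block $k$ with value $V_k$ and distinct $E_k$. This choice does not depend on $V_1,\dots,V_{k-1}$. By induction, each chosen setting contributes at least $(1+m/24)^{k-1}$ tuples in expectation, and tuples from different settings differ in $E_k$. Lemma 4 completes the induction.

Some choice of $V_1,\dots,V_t$ therefore yields at least $(1+m/24)^t$ states, all of cost $K=\sum_k2^{b_k}V_k$. The last statement of Lemma 1 finishes the proof. ∎

For a network rewriting, Item 3 of Lemma 1 turns this into a lower bound on the optimality proof for $P_{w,K}$, whichever covers the propagator returns.

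To compare the two theorems, fix a constant $c\ge1$. Let $\mathcal E(n,\rho)$ be the class of objectives with at most $n$ atoms, spread at most $\rho$, and weights of at most $n^c$ bits. Let $R(n,\rho,s)$ be the maximum, over this class, of the least $\nu$ attainable by a network rewriting of size at most $s$.

**Corollary 1.** *The following hold as $n\to\infty$.*

1. *Polynomial size and polynomial $\nu$ can be achieved together for all of $\mathcal E(n,\rho(n))$ if and only if $\rho(n)\le n^{O(1)}$.*
2. *There is a constant $C$ such that, for fixed $\varepsilon>0$, if $s\ge n^C$ and $3\log s\le\log\rho\le n^{1-\varepsilon}$, then*
$$R(n,\rho,s)=n^{\Theta(\log\rho/\log s)}.$$
3. *If $\log n=o(\log s)$, $\log s=o(\log\rho)$ and $\log\rho=n^{o(1)}$, then*
$$R(n,\rho,s)=n^{(1+o(1))\log\rho/\log s}.$$
4. *Every objective has a network rewriting whose size and $\nu$ are at most $L^{O(1)}2^{O(\sqrt n\log n)}$. For infinitely many $n$, some objective with $L\le n$ has $M+\nu\ge2^{\Omega(\sqrt n)}$ in every monotone rewriting.*

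*Proof.* Choose $C$ so that the size in Theorem 1(a) is at most $Bn^{C/2}$ on $\mathcal E(n,\rho)$. For the upper bounds, use Theorem 1(a) with $B=\lfloor\rho\rfloor+1$ in Item 1, and with $B=\lfloor s/n^{C/2}\rfloor$ in Items 2 and 3. In Item 4, use Theorem 1(b) with $B=2^{\lceil\sqrt n\log n\rceil}$.

The lower bounds follow from Theorem 2, since $M$ is at most the size. In Items 2 and 3, take $L=\lfloor\log\rho\rfloor$ and $m=2\lfloor n/(6L)\rfloor$. Then $m$ is $\Omega(n^\varepsilon)$ and $n^{1-o(1)}$, respectively. In Item 1, take $L=\lfloor\min\{\log\rho,\sqrt n\}\rfloor$ and define $m$ in the same way. Then $m=\Omega(\sqrt n)$, and $L/\log n$ is unbounded unless $\rho$ is polynomially bounded. In Item 4, take $m=2$ and $n=6L$. Either $\lceil\log M\rceil+1>\sqrt L$, or $\nu\ge(13/12)^{\lfloor\sqrt L\rfloor}$. ∎

### 4.3 Weight Propagation and Arc Consistency

In the *weight propagation* scheme of Bomanson and Janhunen (2020), each $x_i$ feeds one wire, whose input initially carries the weight $w_i$. The network is divided into non-overlapping components, each spanning a set of wires and an interval of layers. Each component in turn subtracts the least weight on its inputs from all its inputs and adds it to all its outputs. Their Theorem 2 shows that the result is a rewriting.

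They also observe that rewriting can lose generalized arc consistency (GAC). To make this precise, consider a solver that sees the bound $K$ only through $e'$. It applies unit propagation to nogoods that hold for every input together with its wire values. It also applies the usual *bound rule*: if the true weighted atoms have total weight $U$, every unassigned weighted atom of weight at least $K-U$ is made false. GAC requires that, starting from the true atoms of any $x$ with $w\cdot x<K$, the solver falsifies every remaining $x_i$ with $w\cdot x+w_i\ge K$.

**Proposition 2.** *Let the weights be pairwise distinct. Suppose that a network rewriting (i) is obtained by weight propagation, or (ii) maintains GAC in the above sense for every $K$. Then distinct inputs have distinct states. In particular, $\nu\ge2^n/(2n^2+1)$ for $w_i=n+i$.*

*Proof.* (i) Put $w_0=0$. Each wire value is an input of at most one component and an output of at most one. By induction, when a component is processed, each of its inputs carries some $w_i$, where $i\ge0$ depends only on the order of the weights. Every final wire weight is thus a difference $w_i-w_j$ whose indices depend only on that order. Replacing the weights by distinct powers of two in the same order therefore leaves the set of weighted atoms unchanged. For these new weights, the state determines the cost, and the cost determines $x$.

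(ii) Let $x_i=0$, let $x'$ be $x$ with $x_i$ set to 1, and put $K=w\cdot x'$. Start propagation from the true atoms of $x$. Since $x$ meets the bound, every derived literal holds at $x$. By GAC, some derived literal fails at $x'$. The first such literal cannot come from unit propagation, so it comes from the bound rule.

Hence some weighted atom is false at $x$, true at $x'$, and has weight at least $K-w\cdot x=w_i$. By monotonicity, it is the only atom in which the two states differ, and its weight is exactly $w_i$. By induction on $|x|$, the weights in the state of $x$ are exactly the $w_i$ with $x_i=1$. These determine $x$.

Finally, for $w_i=n+i$, all costs lie in $\{0,\dots,2n^2\}$. Some cost is shared by at least $2^n/(2n^2+1)$ inputs, and Lemma 1 applies. ∎

For the same weights, Theorem 1(a) with $B=2$ gives polynomial size and $O(\log n)$ nogoods per bound. Thus our rewriting improves exponentially on every instance of weight propagation. Moreover, the loss of GAC is unavoidable for such a gain, as long as $e'$ replaces $e$ and the solver propagates as described.

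## 5 Related Work

The closest work is that of Bomanson and Janhunen (2020). We take from it weighted comparator networks, their translation into rules, the bijection argument and the call history measure.

Sorting the digits of the weights is a standard encoding technique, used by Eén and Sörensson (2006) and in the polynomial watchdog of Bailleux et al. (2009). Bomanson et al. (2016) adapted translations of pseudo-Boolean constraints to optimization statements. The digits in Proposition 1 belong to this tradition. Example 1 shows that digit-wise sorting alone does not give a bound in terms of the spread.

Our lower bounds concern Definition 1 and do not extend to all encodings. With negation, an adder network (Warners 1998) yields the cost in binary, after which a bound takes $O(L+\log n)$ nogoods. By the observation following Definition 1, such a non-monotone objective does not reveal the incurred cost through unit propagation from the true atoms alone. Encodings with extra inputs that are set according to the bound, such as the dynamic polynomial watchdog (Paxian et al. 2018), also fall outside the definition.

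In maximum satisfiability, Berg et al. (2020) use counting variables to represent many cores at once. Bonacina et al. (2026) model core-guided inference by a calculus of comparators. These methods adapt the auxiliary variables to the instance during solving, whereas our networks depend only on the objective.

Several of our tools come from circuit complexity and weight reduction. The elimination of negations on a slice is due to Berkowitz (1982). Lemma 3 is in the spirit of Muroga's (1971) bound and of the decomposition of Frank and Tardos (1987), and its Gram–Schmidt accounting is standard in lattice reduction. What we need beyond sign preservation is an exact, non-negative decomposition with property (T3).

The objective in Theorem 2 is the addition function. Hofmeister (1992) proved a $2^{\Omega(\sqrt n)}$ lower bound for computing one threshold of addition by monotone majority circuits of depth two. Chen et al. (2017) proved exponential lower bounds and corresponding upper bounds for every constant depth. Theorem 2 differs in that its atoms are arbitrary monotone functions. A single threshold is then available for free, and the difficulty lies in serving all bounds with one rewriting.

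## 6 Conclusion

We have shown that cost-preserving rewriting with comparator networks admits nogood guarantees for all programs and all positive integer weights. The worst case is governed by the spread of the weights, while their bit length contributes only polynomial factors. Within the ranges of Corollary 1, the exponent in the trade-off between size and nogoods is optimal.

Two questions remain. For unrestricted spread, a factor $\log n$ separates the exponents of the upper and lower bounds. In addition, the polynomial overhead in Lemma 2 is large, and we have not evaluated the construction experimentally. A smaller network for that lemma would be the natural step towards practical use.
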